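# On the probability of separation in logistic regression models with fixed designs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Whether binary data are linearly separable depends on the design matrix and on the success probabilities $\pi_1,\ldots,\pi_n$. We determine how much is settled by the probabilities alone. Let $\nu=2\sum_i\pi_i(1-\pi_i)$. Complete separation is improbable for every design with appreciably fewer than $\nu$ columns, and separation is almost certain for every design with appreciably more than $n-\nu$ columns. The first threshold is sharp for every vector of non-zero log-odds with $\nu$ large. The second is sharp if the log-odds also have bounded mean square. More precisely, the largest and smallest probabilities of separation over designs in general position are explicit normal probabilities, up to an error of order $\nu^{-1/6}$, and polynomial regression attains the largest. The bounds need no distributional assumption on the covariates. Their proof rests on a quadratic identity over a field of characteristic two, which shows that observations of unequal variance contribute additively.

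*Some key words*: Complete separation; Cover's theorem; Exact confidence set; Fixed design; Phase transition.

## 1. INTRODUCTION

### 1.1. *Background*

Let $Y_1,\ldots,Y_n\in\{-1,1\}$ be independent, with log-odds $\eta^*=X\beta^*$ for a fixed $n\times p$ matrix $X$. The maximum likelihood estimator exists precisely when the data are not separated (Albert & Anderson, 1984). Lewis & Battey (2024) showed that separation also forces exact confidence sets to be unbounded, and that consistent estimation can be recovered under restrictions on $\eta^*$. Their analysis is conditional on $X$. To verify that it covers separated data they had to pass to Gaussian covariates, and they drew attention to the lack of a fixed-design theory for the probability of separation.

One case is classical. When $\eta^*=0$ and the rows of $X$ are in general position, the probability of separation does not depend on $X$, and it passes from near zero to near one at $p=n/2$ (Cover, 1965). When $\eta^*\neq0$ it does depend on $X$. Since the restrictions of Lewis & Battey (2024) concern $\eta^*$, it is natural to hold that vector fixed. Among all designs that generate a given $\eta^*$, how large and how small can the probability of separation be?

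### 1.2. *Our approach*

The answer involves only the covariance matrix $\Gamma$ of $Y$. The transition cannot occur before $p=\mathrm{tr}(\Gamma)/2$ or after $p=n-\mathrm{tr}(\Gamma)/2$. Both extremes occur, and we identify the extreme probabilities throughout the two critical windows.

The proof has three steps. First, separation is dominated by the event that a random set of rows spans a face of a convex cone. Second, observations of equal variance are grouped, and the probability of that event is written as a weighted count of monomials. Third, a parity argument shows that certain monomials are redundant. The last step treats all groups at once, and gives a finite-sample comparison between an arbitrary design and polynomial regression.

### 1.3. *Related work*

Candès & Sur (2020) located the transition for Gaussian covariates, and Tang & Ye (2020) for elliptical ones. Finite-sample results for random designs are due to Chardon et al. (2024) and Kuchelmeister (2024). For independent and identically distributed observations with a density, Wagner & Welzl (2001) showed that Cover's probability is a lower bound. Hayakawa et al. (2023) gave bounds in the other direction in terms of Tukey depth.

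For arbitrary fixed designs one can count separable response vectors, as Chardon et al. (2026) do in bounding the likelihood ratio. They also show that polynomial designs are the worst case for that statistic, up to constants. If every response takes its less likely value with probability $q$, such counting excludes separation only up to $p=nq$, about half of the correct value for rare events.

The closest results are geometric. When all $|\eta_i^*|$ are equal, our question concerns levels in an arrangement of hemispheres. Wagner (2006), extending McMullen (1970), showed that the moment curve maximises the number of vertices of at most a given level to within a factor of four; see Streltsova & Wagner (2025) for a recent account. We claim no novelty for the location of the threshold in that special case. Those bounds give every observation the same weight, whereas in a regression the weights differ. To our knowledge, the sharp threshold for unequal weights and the form of the critical windows are new.

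The algebraic ideas have several sources. The parity argument is that of van Kampen (1933). The use of anisotropic quadratic forms in characteristic two is due to Papadakis & Petrotou (2020), and was developed by Adiprasito et al. (2021), Karu & Xiao (2023) and, on the moment curve, Adiprasito et al. (2025). For a single group, Lemma S2 is a statement of the kind used by Adiprasito (2018) to bound face numbers of embedded complexes. Changing coordinates separately within groups appears in Babson & Novik (2006), Kalai et al. (2016) and Oba (2024). We prove the version needed here directly.

## 2. NOTATION AND FRAMEWORK

Throughout, $X$ has rows $x_i^T$ and rank $p$, with $1\le p<n$. Vectors in $\mathbb R^k$ are in general position if every set of at most $k$ of them is linearly independent. A matrix is in general position if its rows are.

The data are separated if some $\beta\ne0$ satisfies $Y_ix_i^T\beta\ge0$ for all $i$, and completely separated if the inequalities can be made strict. In general position the two notions agree, because the rows giving equality are linearly independent and $\beta$ can be perturbed.

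Call $Y_i$ concordant if it takes its more probable value, with $+1$ chosen in a tie, and discordant otherwise. Let $q_i\le1/2$ be the probability of discordance, so that $\Gamma$ is diagonal with $\Gamma_{ii}=4q_i(1-q_i)$. Define

$$\nu=\tfrac12\mathrm{tr}(\Gamma),\qquad \tau^2=\mathrm{tr}(\Gamma)-\tfrac34\mathrm{tr}(\Gamma^2).$$

Then $\sum_iq_i\le\nu$ and $\nu/2\le\tau^2\le2\nu$. The standard normal distribution function is $\Phi$. The letters $C$ and $c$ denote positive absolute constants whose values may change between appearances.

## 3. PRELIMINARY RESULTS

Order the observations so that $q_i$ is monotone, and let $N$ be the number of changes between concordance and discordance along the sequence. If $\eta^*$ has no zero entry, choose $s_1<\cdots<s_n$ and put

$$x_i=\eta_i^*(1,s_i,\ldots,s_i^{p-1})^T,\qquad \beta^*=(1,0,\ldots,0)^T. \tag{1}$$

This design is in general position and has $X\beta^*=\eta^*$. A polynomial of degree at most $p-1$ can follow a sign sequence if and only if the sequence has at most $p-1$ changes. The data are therefore separated if and only if $N\le p-1$.

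**PROPOSITION 1.** *For all $x\in\mathbb R$ and $h\ge0$,*

$$\left|\mathrm{pr}(N\le x)-\Phi\left(\frac{x-\nu}{\tau}\right)\right|\le C\nu^{-1/2},\qquad \mathrm{pr}(N\le\nu-h)\le Ce^{-ch^2/\nu}.$$

## 4. MAIN RESULTS

### 4.1. *A finite-sample comparison*

Suppose first that the ordered observations fall into $G$ consecutive groups, with $q_i\in[0,1/2]$ constant in each. Let $U_g$ be the number of maximal runs of discordant responses in group $g$ that have a concordant response of that group on both sides.

**THEOREM 1.** *For every design $X$,*

$$\mathrm{pr}(\text{data are completely separated})\le\mathrm{pr}\Big(2\sum_{g=1}^GU_g\le p+1\Big)\le\mathrm{pr}(N\le p+3G).$$

Thus no design with $p$ columns is more prone to complete separation than the polynomial design with $p+3G+1$ columns. Neither Theorem 1 nor Theorem 2 requires $\eta^*$ to lie in the column span of $X$. They apply to any link function and to misspecified models.

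### 4.2. *Arbitrary log-odds*

**THEOREM 2.** *For every $\eta^*\in\mathbb R^n$ and every design $X$,*

$$\mathrm{pr}(\text{data are completely separated})\le\Phi\left(\frac{p-\nu}{\tau}\right)+C\nu^{-1/6}, \tag{2}$$

$$\mathrm{pr}(\text{data are separated})\ge\Phi\left(\frac{p-n+\nu}{\tau}\right)-C\nu^{-1/6}. \tag{3}$$

*If $p\le\nu$, the probability in* (2) *is at most $C\exp\{-c(\nu-p)^2/\nu\}$. If $p\ge n-\nu$, the probability in* (3) *is at least $1-C\exp\{-c(p-n+\nu)^2/\nu\}$.*

The errors depend on $\nu$ rather than $n$, so rare events are covered. When $\eta^*=0$, we have $\nu=n/2$ and $\tau^2=n/4$, and both bounds reduce to the normal approximation to Cover's formula.

### 4.3. *Attainment of the bounds*

Let $\mathbb X_p(\eta^*)$ be the set of $n\times p$ matrices in general position whose column span contains $\eta^*$.

**THEOREM 3.** *Suppose $\eta^*$ has no zero entry. Then*

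$$\left|\max_{X\in\mathbb X_p(\eta^*)}\mathrm{pr}(\text{data are separated})-\Phi\left(\frac{p-\nu}{\tau}\right)\right|\le C\nu^{-1/6}.$$

*If also $\|\eta^*\|_2^2\le\gamma^2n$, then for a constant $C_\gamma$ depending only on $\gamma$,*

$$\left|\min_{X\in\mathbb X_p(\eta^*)}\mathrm{pr}(\text{data are separated})-\Phi\left(\frac{p-n+\nu}{\tau}\right)\right|\le C_\gamma n^{-1/6}.$$

The second statement contrasts with the result of Wagner & Welzl (2001). With a fixed design, a strong signal can prevent separation, and the maximum likelihood estimator can exist with high probability when $p/n$ is close to one.

## 5. RELEVANCE TO INFERENCE

### 5.1. *Exact confidence sets*

Fix $\vartheta\in(0,1)$, and call a confidence set exact if its coverage is at least $1-\vartheta$ for every $\beta^*\in\mathbb R^p$.

**PROPOSITION 2.** *Let $p\ge2$ and $h\ge0$. Suppose that $X$, and each matrix obtained from it by deleting one column, is in general position.*

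*a) If $p\le\nu-h$, there is an exact confidence set that is bounded with probability at least $1-Ce^{-ch^2/\nu}$.*

*b) If $p\ge n-\nu+h+1$, then with probability at least $1-Cpe^{-ch^2/\nu}$, every exact confidence set projects onto the whole real line in every coordinate.*

Theorem 2 also gives a fixed-design counterpart to Proposition 8 of Lewis & Battey (2024). Whenever their consistency theorem applies and $(p-n+\nu)/\nu^{1/2}\to\infty$, their estimator is consistent although the data are separated with probability tending to one.

### 5.2. *Random designs*

For a real random variable $H$, let $\kappa_H=E\{\mathrm{sech}^2(H/2)\}/2$.

**PROPOSITION 3.** *Suppose the rows of $X$ are independent, identically distributed and almost surely in general position. Suppose $x_1^T\beta^*$ converges in distribution to $H$ and $p/n\to\kappa\in(0,1)$. If $\kappa<\kappa_H$, the probability of separation tends to zero. If $\kappa>\kappa_H$ and $\mathrm{pr}(H=0)=0$, there is a sequence of such models for which it tends to one.*

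When $H\sim N(0,\gamma^2)$ with $\gamma>0$, integration by parts gives $\kappa_H=E\{H\tanh(H/2)\}/\gamma^2$. This is the limit of the factor $\varsigma$ by which least squares attenuates the logistic coefficients in the Gaussian setting of Lewis & Battey (2024). Their factor therefore has a second meaning. It is the ratio $p/n$ up to which a Gaussian linear predictor guarantees, with probability tending to one, that the maximum likelihood estimator exists.

## 6. DISCUSSION

### 6.1. *Limitations*

Between $\nu$ and $n-\nu$, the probability of separation depends on features of $X$ that we have not identified. Outside general position, (2) does not control quasi-complete separation. No such bound could, since a column indicating a single observation always separates the data. We do not know whether $3G$ in Theorem 1 can be replaced by an absolute constant, which would improve the error in Theorem 2 to order $\nu^{-1/2}$.

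### 6.2. *Extensions to other models*

In Poisson regression, the estimator fails to exist when the rows with positive counts lie on a proper face of the cone generated by all rows. Lemma S4 bounds the probability of this event, so a parallel theory should be available there.

## SUPPLEMENTARY MATERIAL

### S1. PROOFS OF MAIN RESULTS

*Proof of Proposition* 1. Write $N=\sum_iJ_i$, where $J_i$ indicates a change between positions $i$ and $i+1$. These indicators are one-dependent. The quantities $E(J_i)$ and $\mathrm{var}(J_i)+2\,\mathrm{cov}(J_i,J_{i+1})$ are fixed polynomials in $q_i,q_{i+1},q_{i+2}$. When the three arguments coincide, they equal $\Gamma_{ii}/2$ and $\Gamma_{ii}-3\Gamma_{ii}^2/4$. Since $\sum_i|q_{i+1}-q_i|\le1/2$,

$$|E(N)-\nu|\le C,\qquad|\mathrm{var}(N)-\tau^2|\le C.$$

Both assertions are trivial for bounded $\nu$, so suppose $\nu$ is large. For a sum of one-dependent centred variables with unit total variance, the Kolmogorov distance to $\Phi$ is at most $C$ times the sum of the third absolute moments (Chen & Shao, 2004). Here this is at most $CE(N)/\mathrm{var}(N)^{3/2}\le C\nu^{-1/2}$. The first assertion follows from the elementary bound

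$$\sup_x\left|\Phi\left(\frac{x-\nu'}{\tau'}\right)-\Phi\left(\frac{x-\nu}{\tau}\right)\right|\le C\left(\frac{|\nu'-\nu|}{\tau}+\frac{|\tau'^2-\tau^2|}{\tau^2}\right). \tag{S1}$$

For the second, apply the Chernoff bound separately to the sums over odd and even $i$, each of which has independent terms. □

*Proof of Theorem* 1. Changing the signs of some pairs $(x_i,Y_i)$, we may assume $\mathrm{pr}(Y_i=-1)=q_i$. Append a zero coordinate to each $x_i$ and introduce $x_0=(0,\ldots,0,1)^T$. Every completely separated response vector $y$ then admits a solution $\beta\in\mathbb R^{p+1}$ of

$$x_0^T\beta>0,\qquad y_ix_i^T\beta>0\quad(i=1,\ldots,n).$$

There are finitely many such systems and the inequalities are strict. We may therefore perturb $x_0,\ldots,x_n$ into general position while keeping all of them solvable.

Let $\mathcal C$ be a convex set. Write $I_+$, $I_-$ and $I_0$ for the indicators that $\mathcal C$ contains a point at which $x_i^T\beta$ is positive, negative or zero, and $I_*$ for the indicator that $\mathcal C$ is non-empty. Convexity gives $I_++I_-\le I_0+I_*$, the observation underlying Cover's (1965) recursion. Hence

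$$(1-q_i)I_++q_iI_-\le(1-2q_i)I_++q_iI_0+q_iI_*.$$

Apply this to one index at a time, taking $\mathcal C$ to be the solution set of the other constraints. The probability of complete separation is then at most the probability that the following system is solvable. The constraint $x_0^T\beta>0$ is always present. Independently for $i\ge1$, constraint $i$ is $x_i^T\beta>0$ with probability $1-2q_i$, is $x_i^T\beta=0$ with probability $q_i$, and is deleted with probability $q_i$.

Condition on the set $S\subseteq\{1,\ldots,n\}$ of retained indices. Each $i\in S$ independently carries an equality with probability $q_i/(1-q_i)$. Let $K$ be the family of sets $A\subseteq S$ for which the system with equalities exactly on $A$ is solvable. Any solution is non-zero, so the vectors indexed by $A\in K$ number at most $p$ and are linearly independent. Perturbing the solution shows that $K$ is closed under taking subsets.

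Lemma S4 now applies with $k=p+1$. It bounds the conditional probability by $\mathrm{pr}(2\sum_g\alpha_g\le p+1\mid S)$, where $\alpha_g=0$ for a group with no retained index. The $\alpha_g$ remain independent after averaging over $S$. We show that $\alpha_g$ then has the distribution of $U_g$.

Let $q$ be the common value of $q_i$ in group $g$. If $q=0$, both variables vanish. Otherwise, for $j\ge1$, the probability that $\alpha_g\ge j$ is the probability that the group has at least $T_j+j+1$ retained indices. Here $T_j$ is an independent sum of $j$ geometric waiting times with success probability $q/(1-q)$.

The wait for one retained index is geometric with success probability $1-q$. The wait for a geometric number of them, with success probability $q/(1-q)$, is geometric with success probability $q$. The total wait is thus a sum of $2j+1$ independent geometric variables, of which $j$ have success probability $q$ and $j+1$ have success probability $1-q$. This is also the wait for the alternating word $+,-,\ldots,-,+$ with $j$ minus signs to appear as a subsequence of the responses. That word appears within the group if and only if $U_g\ge j$.

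This proves the first inequality. For the second, there are at most $2U_g+2$ changes within group $g$ and at most $G-1$ between groups. □

*Proof of Theorem* 2. We may assume that $\nu$ exceeds a large absolute constant and that $\mathrm{pr}(Y_i=-1)=q_i$. Put $R=\lceil\nu^{1/3}\rceil$ and $b_j=j^2/(2R^2)$ for $j=0,\ldots,R$. If $b_j\le q_i\le b_{j+1}$, draw $\tilde q_i\in\{b_j,b_{j+1}\}$ with mean $q_i$, independently over $i$. Given $\tilde q$, generate independent responses with $\mathrm{pr}(Y_i=-1\mid\tilde q)=\tilde q_i$. This leaves the distribution of $Y$ unchanged. Moreover,

$$\mathrm{var}(\tilde q_i)=(q_i-b_j)(b_{j+1}-q_i)\le q_i\big(b_{j+1}^{1/2}-b_j^{1/2}\big)^2=q_i/(2R^2),$$

so $\sum_i\mathrm{var}(\tilde q_i)\le\nu^{1/3}$.

Define $\tilde\nu$, $\tilde\tau^2$ and $\tilde N$ from $\tilde q$, after reordering. Each of $\tilde\nu$ and $\tilde\tau^2$ has the form $\sum_if(\tilde q_i)$ for a fixed polynomial $f$. By Taylor expansion and independence, their biases and variances are at most $C\nu^{1/3}$. Hence

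$$E(\tilde\nu-\nu)^2+E(\tilde\tau^2-\tau^2)^2\le C\nu^{2/3}. \tag{S2}$$

By Theorem 1, the conditional probability of complete separation is at most $\mathrm{pr}(\tilde N\le p+3R+3\mid\tilde q)$. By (S2), $\tilde\nu\ge\nu/2$ outside an event of probability at most $C\nu^{-4/3}$. When this holds, Proposition 1 and (S1) bound the conditional probability by

$$\Phi\left(\frac{p-\nu}{\tau}\right)+C\left(\frac{R+|\tilde\nu-\nu|}{\nu^{1/2}}+\frac{|\tilde\tau^2-\tau^2|}{\nu}\right).$$

Taking expectations and using (S2) gives (2).

Now let $h=\nu-p\ge0$. The exponential bound is trivial unless $h$ exceeds a large multiple of $\nu^{1/2}$. In that case the Chernoff bound gives $\mathrm{pr}(|\tilde\nu-\nu|>h/3)\le2e^{-ch^2/\nu}$. Outside this event, $\tilde\nu\le2\nu$ and $p+3R+3\le\tilde\nu-h/3$, so the second part of Proposition 1 applies.

Finally, Stiemke's (1915) theorem of the alternative states that $y$ is not separated if and only if some $\lambda$ satisfies $X^T\lambda=0$ and $y_i\lambda_i>0$ for all $i$. This says that $y$ is completely separated by an $n\times(n-p)$ matrix whose columns span the null space of $X^T$. Applying the bounds just proved to that matrix gives (3) and the last assertion. □

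*Proof of Theorem* 3. One direction of each statement is Theorem 2. The design (1) and Proposition 1 complete the first statement.

For the second, we may take $n$ large. At least half of the $|\eta_i^*|$ are at most $2^{1/2}\gamma$, so $\nu\ge c_\gamma n$ for some $c_\gamma>0$. Let $J$ index the $k=\lceil n^{1/3}\rceil$ smallest $|\eta_i^*|$. If $n-p<k$, the normal probability exceeds $1-C_\gamma n^{-1/6}$ and any design will do.

Otherwise, let $V$ consist of the $\lambda\in\mathbb R^n$ with $\lambda^T\eta^*=0$ for which some polynomial $f$ of degree at most $n-p-k$ satisfies $\lambda_i=\eta_i^*f(s_i)$ for all $i\notin J$. Then $\dim V=n-p$. Choose $X$ with column span $V^\perp$ and first column $\eta^*$.

Suppose that $Y_i\eta_i^*$ has at most $n-p-k$ sign changes outside $J$ and takes both signs on $J$. We can choose $f$ so that $Y_i\lambda_i>0$ outside $J$. We can then choose the entries on $J$ so that $Y_i\lambda_i>0$ there and $\lambda^T\eta^*=0$. By Stiemke's theorem the data are not separated.

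Both signs occur on $J$ except with probability at most $2e^{-c_\gamma k}$, after decreasing $c_\gamma$ if necessary. Removing $J$ changes $\nu$ and $\tau^2$ by at most $k$. Proposition 1 and (S1) therefore give

$$\mathrm{pr}(\text{data are not separated})\ge\Phi\{(n-p-\nu)/\tau\}-C_\gamma n^{-1/6}.$$

For each $y$, absence of separation is an open condition on $X$, by compactness of the unit sphere. Since $\eta^*$ has no zero entry, a small perturbation of the other columns puts $X$ in general position without decreasing this probability. □

*Proof of Proposition* 2. The set $\{\beta:\mathrm{pr}_\beta(Y=y)\ge\vartheta2^{-n}\}$ is exact. If $y$ is not separated, then $\min_iy_ix_i^T\beta\le-\epsilon\|\beta\|_2$ for some $\epsilon>0$ and all $\beta$, so the set is bounded. Part a) follows from Theorem 2.

For b), apply Theorem 2 to each matrix obtained by deleting a column, and take a union bound. With the stated probability there is, for each $j$, a completely separating vector with $\beta_j=0$. Theorem 2 of Lewis & Battey (2024) states that, when such a vector exists, the $j$th projection of every exact confidence set is $\mathbb R$. □

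*Proof of Proposition* 3. The law of large numbers gives $\nu/n\to\kappa_H$ in probability, so the first assertion follows from Theorem 2. For the second, use (1) with independent uniform $s_i$. Take $|\eta_i^*|$ to be the $s_i$-quantile of $|H|$, and draw its sign so that $\eta_i^*$ is distributed as $H$. Ordering by $s_i$ makes $q_i$ monotone, and Proposition 1 applies conditionally on $X$. □

### S2. PROOFS OF ADDITIONAL RESULTS

Let $S$ be a finite set partitioned into non-empty groups $S_g$ of sizes $n_g$. A subset has type $a=(a_g)$ if it has $a_g$ elements in each $S_g$, and we write $|a|=\sum_ga_g$. Let $\mathbb F$ be the field of rational functions in indeterminates $t_v$ $(v\in S)$ over the field with two elements.

An $m$-pair is an ordered pair $(A,B)$ of disjoint subsets of $S$ with $|A|+|B|=m$. An $\mathbb F$-valued function $Z$ on $m$-pairs is a cycle if, for every $(m-1)$-pair $(A,B)$,

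$$\sum_{v\notin A\cup B}\{Z(A\cup v,B)+Z(A,B\cup v)\}=0. \tag{S3}$$

Let $m\ge2$, and let $w_v$ $(v\in S)$ be in general position in $\mathbb R^{m-1}$. The signed vectors of a pair $(A,B)$ are $w_v$ $(v\in A)$ and $-w_v$ $(v\in B)$. An $m$-pair crosses if its signed vectors are positively dependent, meaning that they satisfy a linear relation with all coefficients positive. Crossing is symmetric in $A$ and $B$.

**LEMMA S1.** *Let $Z$ be a cycle.*

*a) The sum of $Z$ over ordered crossing pairs is zero.*

*b) If $Z(A,B)=Z(B,A)$ always, the sum of $Z$ over unordered crossing pairs does not depend on the vectors $w_v$.*

*Proof.* The linear relations among $m+1$ vectors in general position in $\mathbb R^{m-1}$ form a plane, and each non-zero relation has at most one zero coefficient. The non-negative relations therefore form either the zero cone or a two-dimensional cone with two extreme rays. So the number of positively dependent subsets of size $m$ is zero or two.

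Add a vector $w_*$, keeping general position. Let $\chi$ be the crossing indicator. For an $(m-1)$-pair, let $\chi_*$ indicate that its signed vectors together with $w_*$ are positively dependent. Modulo two,

$$\chi(A,B)=\sum_{u\in A\cup B}\chi_*(A\setminus u,B\setminus u). \tag{S4}$$

Multiply by $Z(A,B)$ and sum. The coefficient of each value of $\chi_*$ vanishes by (S3), proving a).

For b), replace one vector $w_v$ by $w_*$. Only pairs containing $v$ are affected, and we order each so that $v\in A$. The term $u=v$ in (S4) is the new crossing indicator. The change in the sum is therefore a combination of the values of $\chi_*$ on $(m-1)$-pairs whose first set contains $v$. The coefficients again vanish by (S3). Any two configurations are linked by such replacements, through a third that is generic with respect to both. □

Let $a\ne0$ satisfy $2a_g<n_g$ for all $g$, and put $d_g=n_g-2a_g-1$. Consider polynomials over $\mathbb F$ in variables $z_{g,1},\ldots,z_{g,a_g}$ for each $g$. Let $\Psi_a$ consist of those that are symmetric within each group and have degree at most $d_g$ in each variable of group $g$. For $A$ of type $a$, write $\psi(A)$ for the value of $\psi$ at $(t_v:v\in A)$.

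**LEMMA S2.** *Let $m=2|a|$ and $\psi\in\Psi_a$. If $\psi(A)\psi(B)=0$ for every crossing pair of sets of type $a$, then $\psi=0$.*

*Proof.* With products restricted to $u,v$ in a common group, define

$$\Delta(D)=\prod_{\{u,v\}\subseteq D}(t_u+t_v),\qquad\rho(A,B)=\prod_{u\in A,\,v\in B}(t_u+t_v),\qquad\delta_v=\rho(v,S\setminus v).$$

For $\psi,\phi\in\Psi_a$ and disjoint $A,B$ of type $a$, put

$$Z_{\psi,\phi}(A,B)=\psi(A)\phi(B)\Delta(A\cup B)\prod_{v\in A\cup B}\delta_v^{-1},$$

and set $Z_{\psi,\phi}=0$ on all other $m$-pairs.

This function is a cycle. Indeed, a non-trivial sum in (S3) adds an element of a single group $g$ to a single one of the two sets. It has the form $\sum_{v\in S_g}f(t_v)/\delta_v$, where $f$ is a polynomial of degree at most $d_g+2a_g-1=n_g-2$. The sum may run over all of $S_g$ because the factor $\Delta$ makes $f$ vanish at the elements already used. By Lagrange interpolation, the sum is the coefficient of degree $n_g-1$ in $f$, which is zero.

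Let $Q(\psi)$ be the sum of $Z_{\psi,\psi}$ over unordered crossing pairs, and write $t^A=\prod_{v\in A}t_v$. We claim that

$$Q(\psi)=\sum_{A\text{ of type }a}t^A\left\{\frac{\psi(A)}{\rho(A,S\setminus A)}\right\}^2. \tag{S5}$$

The cross term in $Q(\psi+\phi)$ is the sum of $Z_{\psi,\phi}$ over ordered crossing pairs, which vanishes by Lemma S1a). Thus both sides of (S5) are additive in $\psi$. Both are multiplied by $\lambda^2$ when $\psi$ is multiplied by $\lambda\in\mathbb F$. It suffices to verify (S5) on a spanning set.

For $W$ of type $(2a_g+1)$, define

$$\psi_W=\prod_g\prod_{l=1}^{a_g}\prod_{v\in S_g\setminus W}(z_{g,l}+t_v).$$

These polynomials span $\Psi_a$. To see this for one group, fix $T\subseteq S_g$ of size $a_g+d_g$. For $E,A\subseteq T$ of sizes $d_g$ and $a_g$, the value $\psi_{S_g\setminus E}(A)$ is non-zero exactly when $A=T\setminus E$. This gives $\binom{a_g+d_g}{a_g}$ independent polynomials, which is the dimension of the space. Tensor products give the general case. The same argument shows that $\psi\in\Psi_a$ is determined by its values $\psi(A)$.

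The value $\psi_W(A)$ equals $\rho(A,S\setminus W)$ for $A\subseteq W$ and is zero otherwise. Suppose $D=A\cup B\subseteq W$, with $A,B$ disjoint and of type $a$. Then $W\setminus D$ has one element in each group, so

$$\prod_{v\in D}\rho(v,W\setminus v)=\frac{\Delta(W)^2}{\Delta(W)/\Delta(D)}=\Delta(W)\Delta(D).$$

It follows that $Z_{\psi_W,\psi_W}(A,B)=1/\Delta(W)$.

By Lemma S1b), we may compute $Q(\psi_W)$ with $w_v=(1,s_v,\ldots,s_v^{m-2})^T$, where the real numbers $s_v$ are distinct and the groups occupy disjoint intervals. The unique relation among any $m$ of these vectors has alternating signs. Each $D\subseteq W$ of type $2a$ thus carries exactly one unordered crossing pair, and both of its sets have type $a$. The number of such $D$ is $\prod_g(2a_g+1)$, which is odd. Hence $Q(\psi_W)=1/\Delta(W)$.

In each group, apply the Laplace expansion to the Vandermonde determinant along its odd powers. In characteristic two this gives

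$$\Delta(W)=\sum_{A\subseteq W\text{ of type }a}t^A\Delta(A)^2\Delta(W\setminus A)^2.$$

Since $\Delta(W)=\Delta(A)\Delta(W\setminus A)\rho(A,W\setminus A)$, the right-hand side of (S5) at $\psi_W$ is

$$\sum_{A\subseteq W\text{ of type }a}t^A\rho(A,W\setminus A)^{-2}=1/\Delta(W).$$

This proves (S5).

Under the hypothesis of the lemma, $Q(\psi)=0$. Clearing denominators in (S5) gives $\sum_At^Af_A^2=0$, where each $f_A$ is a polynomial equal to $\psi(A)$ times a non-zero element of $\mathbb F$. Every monomial of $t^Af_A^2$ has odd exponents exactly on $A$, so different terms cannot cancel. Hence $\psi(A)=0$ for all $A$, and $\psi=0$. □

For the last two lemmas, let $x_v$ $(v\in S)$ be in general position in $\mathbb R^k$. Let $K$ be a family of subsets of $S$, closed under taking subsets. Suppose that for each $A\in K$, some $\beta$ satisfies $x_v^T\beta=0$ on $A$ and $x_v^T\beta>0$ on $S\setminus A$.

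Let $\mathcal P=\mathbb F[u_v:v\in S]$, graded by the vector of degrees in the groups. Let $\mathcal I$ be the ideal generated by the products $u^A=\prod_{v\in A}u_v$ with $A\notin K$. Define new coordinates by the invertible linear substitution

$$u_v=\sum_{j=0}^{n_g-1}t_v^j\xi_{g,j}\qquad(v\in S_g).$$

For a monomial $M$ in the new coordinates, let $\ell_g(M,h)$ count, with multiplicity, its factors $\xi_{g,j}$ having $j<n_g-2h$. Define the levels of $M$ by

$$\alpha_g(M)=\max\{h\in\{0,1,\ldots\}:\ell_g(M,h)\ge h\}.$$

As $\ell_g(M,h)$ is non-increasing in $h$, we have $\alpha_g(M)\ge h$ if and only if $\ell_g(M,h)\ge h$.

**LEMMA S3.** *In each degree, $\mathcal P/\mathcal I$ is spanned by the monomials $M$ with $2\sum_g\alpha_g(M)\le k$.*

*Proof.* Let $M$ have levels $a$ with $2|a|>k$. Then $2a_g<n_g$ for all $g$. Call $\xi_{g,j}$ high if $j\ge n_g-2a_g$. We first show that, modulo $\mathcal I$, the polynomials of degree $a$ are spanned by monomials containing a high variable.

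If not, there is a non-zero linear functional $L$ on the polynomials of degree $a$ that annihilates those monomials and the part of $\mathcal I$ of that degree. Applying $L$ coefficientwise, define

$$\psi=L\Big(\prod_g\prod_{l=1}^{a_g}\sum_{j=0}^{n_g-1}z_{g,l}^j\,\xi_{g,j}\Big).$$

The coefficients of $\psi$ are the values of $L$ on monomials, so $\psi$ is a non-zero element of $\Psi_a$. Also $\psi(A)=L(u^A)=0$ for every $A\notin K$ of type $a$.

Since $2|a|-1\ge k$, we can append generic coordinates to the $x_v$ to obtain vectors $w_v$ in general position in $\mathbb R^{2|a|-1}$. If two sets $A,B$ of type $a$ cross, then $\sum_{v\in A}\lambda_vx_v=\sum_{v\in B}\lambda_vx_v$ with all $\lambda_v>0$. Were $A$ in $K$, the inner product with its vector $\beta$ would be zero on the left and positive on the right. Hence $A\notin K$ and $\psi(A)=0$. Lemma S2 now gives $\psi=0$, a contradiction.

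Write $M=M_1M_2$, where $M_1$ consists of the $a_g$ factors of smallest index $j$ from each group. No factor of $M_1$ is high. Since $\ell_g(M,a_g+1)\le a_g$, we also have $\ell_g(M_2,a_g+1)=0$. Modulo $\mathcal I$, the monomial $M$ is a combination of monomials $M'=M_1'M_2$, where $M_1'$ has degree $a$ and contains a high variable. Each of these satisfies

$$\ell_g(M',a_g+1)\le a_g\quad\text{for all }g,\qquad\sum_g\ell_g(M',a_g)<\sum_g\ell_g(M,a_g).$$

By the first inequality no level increases. Either the sum of the levels decreases, or the levels are unchanged and $\sum_g\ell_g(\cdot,a_g)$ decreases. Lexicographic induction on these two non-negative integers completes the proof. □

**LEMMA S4.** *Let $\sigma$ contain each $v\in S_g$ independently with probability $r_g\in[0,1]$. Then*

$$\mathrm{pr}(\sigma\in K)\le\mathrm{pr}\Big(2\sum_g\alpha_g\le k\Big),$$

*where the $\alpha_g$ are independent non-negative integer variables with*

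$$\mathrm{pr}(\alpha_g\ge j)=\mathrm{pr}(T_{g,j}+j+1\le n_g)\qquad(j\ge1),$$

*and $T_{g,j}$ is the time of the $j$th success in independent trials with success probability $r_g$.*

*Proof.* Both sides are polynomials in the $r_g$, so we may assume $0<r_g<1$. Give a monomial of degree $(e_g)$ the weight $\prod_gr_g^{e_g}(1-r_g)^{n_g}$. In either coordinate system, these weights define a probability distribution on monomials. Under it the exponents are independent, each being the number of successes before the first failure.

The monomials in the $u_v$ whose supports belong to $K$ form a basis of $\mathcal P/\mathcal I$, and their total weight is $\mathrm{pr}(\sigma\in K)$. In each degree, a basis is no larger than the spanning set of Lemma S3. Therefore $\mathrm{pr}(\sigma\in K)\le\mathrm{pr}\{2\sum_g\alpha_g(M)\le k\}$ for a random monomial $M$ in the new coordinates.

The levels of $M$ are independent. For $n_g>2j$, the variable $\ell_g(M,j)$ is the number of successes before failure number $n_g-2j$. It is at least $j$ if and only if $T_{g,j}-j\le n_g-2j-1$, which is the stated event. For $n_g\le2j$, both events are impossible. □
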